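\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\per}{per}

\title{Smoothed Analysis of the Messages of Belief Propagation\\ for Minimum-Cost Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation (BP) solves the min-cost flow problem by exchanging piecewise linear convex functions. Brunsch, Cornelissen, Manthey, and R\"oglin proved that polynomially many iterations suffice with high probability if the edge costs are randomly perturbed. We ask whether these iterations can also be carried out in smoothed polynomial time. The answer is no.

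With uniformly random costs, BP can be forced to send a message with $2^{\Omega(n)}$ pieces before it converges, with probability one. With costs of density at most $\phi$ on a graph of cycle rank $\beta$, the number of pieces is $O(\phi^\beta)$ with high probability, and it can be $\Omega(\phi^{\beta-2})$.

Our main result is that no other representation of the messages helps: the estimates of BP are $\#\mathsf P$-hard to compute even for uniformly random costs. For every $d\times d$ matrix $A$ of zeros and ones, we construct a network in which, for all but a $2^{-d}$ fraction of the cost vectors, BP estimates the flow on a given edge in a given iteration to be exactly $2^{d-1}\per A$.
\end{abstract}

\section{Belief Propagation}

Belief propagation (BP)~\cite{Pearl} applies the dynamic program for trees to graphs that may have cycles. In every iteration, each node summarizes what it has heard in one message per neighbor, and the messages yield an estimate of the optimal solution. For matching problems~\cite{BSS}, a message is a short list of numbers, so the number of iterations is a good measure of the running time. For flow problems, a message is a function, and the time for one iteration depends on how complicated this function is.

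\subsection{Belief Propagation for Flow Problems}

Gamarnik, Shah, and Wei~\cite{GSW} showed that the messages of BP for min-cost flow are piecewise linear and convex, and they implemented BP by storing the pieces. Suppose that the network has $n$ nodes, $m$ edges, and a unique optimal flow. In the residual network of this flow, let $L$ be the largest cost of a simple path. Let $\Delta$ be the smallest cost of a cycle, not counting an edge followed by its own reversal. They proved~\cite[Theorem~4.1]{GSW} that the estimates of BP are optimal in every iteration
\begin{equation}\label{eq:gsw}
t\ge \bigl(\lfloor L/(2\Delta)\rfloor+1\bigr)\,n .
\end{equation}
For integer costs, they also obtained a pseudo-polynomial bound on the total running time. Later work extended the convergence result to generalized flows~\cite{RMC} and showed that the corresponding iteration bound for bipartite matching is tight~\cite{Holldack}.

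\subsection{Smoothed Analysis}

We use the model of Brunsch et al.~\cite{BCMR}. The graph, the integer capacities, and the integer budgets are chosen by an adversary, and the numbers may be exponentially large. The costs are independent random variables in $[0,1]$ with adversarial densities bounded by $\phi$. Uniform costs are admissible for every $\phi\ge1$, and we call this the average case. Let $\tau$ be the number of iterations until convergence. Brunsch et al.\ proved
\begin{equation}\label{eq:bcmr}
\PP(\Delta\le\eps)\le 2\eps\phi m
\qquad\text{and}\qquad
\PP(\tau\ge t)=O(n^2m\phi/t).
\end{equation}
They cautioned that their analysis says nothing about the size of the messages, which could be super-polynomial. We are not aware of any later work on this point.

There are two reasons to expect that random costs make the iterations cheap. First, the messages are parametric min-cost flow values. The cost of a cheapest flow as a function of its value has only $O(mn\phi)$ pieces in expectation, by the analysis of the successive shortest path algorithm~\cite{SSP}. Second, BP can be executed in pseudo-polynomial time. For binary optimization problems, Beier and V\"ocking~\cite{BV} showed that a pseudo-polynomial algorithm implies polynomial smoothed complexity.

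\subsection{Our Results}

We show that BP for min-cost flow does not have smoothed polynomial running time.

In the average case, there are networks of maximum degree four in which BP sends a message with $2^{(n-5)/7}$ pieces before it converges, with probability one (Theorem~\ref{thm:average}). For general $\phi$, we determine the degree of the dependence on $\phi$ up to an additive two. On a fixed graph of cycle rank $\beta$, the messages have $O(\phi^\beta)$ pieces with probability $0.99$ (Section~\ref{sec:upper}). There are sparse and dense graphs on which $\Omega(\phi^{\beta-2})$ pieces can be enforced (Theorem~\ref{thm:smoothed}). For $\phi\ge m^2$, the worst case over all networks with $m$ edges is $\phi^{\Theta(m)}$.

These bounds leave open whether the estimates of BP can be computed without listing the pieces. Our main result (Theorem~\ref{thm:main}) is that this is $\#\mathsf P$-hard, already in the average case. Unless $\mathsf P^{\#\mathsf P}=\mathsf{BPP}$, no polynomial-time algorithm predicts the estimate for an edge of capacity one noticeably better than a coin flip (Corollary~\ref{cor:hard}). Conversely, a $\#\mathsf P$ oracle suffices to compute the estimates (Theorem~\ref{thm:oracle}). Thus, these estimates can be computed in pseudo-polynomial time, but perturbing the costs does not make them easy. The reason is that BP optimizes over an exponentially large tree in which each random cost occurs many times.

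The closest hardness result that we know is due to Disser and Skutella~\cite{DS}. They showed that it is $\mathsf{NP}$-hard to decide whether the successive shortest path algorithm or the network simplex algorithm ever uses a given edge. Like them, we join two counting gadgets by a distinguished edge. Their reduction stores the hard instance in the exact values of the costs, whereas ours has no control over the costs. We also use that some signed sums of random numbers are exponentially small. This phenomenon is known from number partitioning~\cite{KKLO,Lueker}, and Michel and Scott~\cite{MS} used it for a smoothed lower bound for local search. We prove the version that we need.

All our lower bounds concern BP with the given costs on adversarial networks with large capacities. Small capacities give short messages, and so does rounding the costs beforehand (Remark~\ref{rem:round}). We leave open what happens if capacities and budgets are perturbed as well.

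\section{Definitions and Problem Statement}

\subsection{Min-Cost Flow Problem}

A \emph{network} is a directed graph with an integer budget $b_v$ for each node, and with an integer capacity $u_e\ge0$ and a cost $c_e\in[0,1]$ for each edge. We view an edge $e=(v,w)$ as two \emph{arcs}. The forward arc $vw$ has cost $c_{vw}=c_e$ and range $[l_{vw},u_{vw}]=[0,u_e]$. The backward arc $wv$ has
\[
c_{wv}=-c_{vw},\qquad [l_{wv},u_{wv}]=[-u_{vw},-l_{vw}].
\]
A \emph{feasible flow} assigns values $f_{vw}=-f_{wv}\in[l_{vw},u_{vw}]$ such that $\sum_w f_{vw}=b_v$ for all $v$. The goal is to minimize $\sum_e c_ef_e$. In a \emph{signed network}, a forward arc may have any real cost and any bounded range with integer endpoints.

We assume that a feasible flow exists and that the underlying undirected graph is simple and has minimum degree at least two. Its \emph{cycle rank} $\beta$ is the number of edges outside a spanning forest. We write $\Gamma(v)$ for the set of neighbors of $v$, and $[z]_l^u=\min\{u,\max\{l,z\}\}$.

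\subsection{Belief Propagation}

We consider the algorithm of Gamarnik et al.~\cite{GSW}. In iteration $t$, the message along the arc $vw$ is a function $\mu^t_{vw}$ that is infinite outside $[l_{vw},u_{vw}]$. On this range, $\mu^1_{vw}(z)=c_{vw}z$ and
\begin{equation}\label{eq:bp}
\mu^t_{vw}(z)=c_{vw}z+\min\Bigl\{\sum_{x\in\Gamma(v)\setminus w}\mu^{t-1}_{xv}(z_x)\Bigm| z=b_v+\sum_{x\in\Gamma(v)\setminus w}z_x\Bigr\}
\end{equation}
for $t\ge2$. The \emph{belief} of the edge $(v,w)$ is
\[
B^t_{vw}(z)=\mu^t_{vw}(z)+\mu^t_{wv}(-z)-c_{vw}z .
\]
It is the least cost of a flow on the computation tree that has value $z$ on the root edge. An \emph{estimate} is a minimizer of the belief. The convergence time $\tau$ is the first iteration from which on all estimates agree with the optimal flow.

The \emph{length} of a message is the number of its maximal linear pieces. We denote by $\Lambda$ the largest length of a message in iterations $1,\dots,\tau$. It is a lower bound for the running time of any implementation that stores the pieces.

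\section{Supply Curves}

It is convenient to replace a message by its inverse derivative. The \emph{supply curve} $S^t_{vw}$ maps a price $p\in\mathbb R$ to the largest minimizer of $\mu^t_{vw}(z)-pz$. A piece of slope $p$ corresponds to a jump of the supply curve at $p$. Hence the length of a message is the number of jumps. The following lemma restates the procedure of~\cite[Section~4.1]{GSW} in these terms.

\begin{lemma}\label{lem:rec}
The supply curves are non-decreasing, integer-valued step functions. We have $S^1_{vw}(p)=l_{vw}$ for $p<c_{vw}$ and $S^1_{vw}(p)=u_{vw}$ otherwise. For $t\ge2$,
\begin{equation}\label{eq:rec}
S^t_{vw}(p)=\Bigl[\,b_v+\sum_{x\in\Gamma(v)\setminus w}S^{t-1}_{xv}(p-c_{vw})\Bigr]_{l_{vw}}^{u_{vw}}.
\end{equation}
\end{lemma}

\begin{proof}
The case $t=1$ is clear. Fix a feasible flow $f$. By induction, $\mu^t_{vw}$ is convex and piecewise linear on a compact interval that contains $f_{vw}$, and it is infinite elsewhere. Let $g(z)$ be the minimum in~\eqref{eq:bp}, and let $q=p-c_{vw}$. Minimizing $g(z)-qz$ over all real $z$ amounts to minimizing each $\mu^{t-1}_{xv}(z_x)-qz_x$ separately. So the largest minimizer is $b_v+\sum_xS^{t-1}_{xv}(q)$. If a convex function is restricted to an interval that meets its domain, then its largest minimizer is projected onto this interval. This gives~\eqref{eq:rec}, and the first statement follows by induction.
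\end{proof}

The estimate is found where the supply curves of the two directions balance.

\begin{lemma}\label{lem:est}
Suppose that $S^t_{vw}$ has the constant value $z$ on an open interval $I$, and that $S^t_{wv}(p-c_{vw})=-z$ for some $p\in I$. Then $z$ is the unique minimizer of $B^t_{vw}$.
\end{lemma}

\begin{proof}
We have
\[
B^t_{vw}(y)=\bigl(\mu^t_{vw}(y)-py\bigr)+\bigl(\mu^t_{wv}(-y)-(p-c_{vw})(-y)\bigr).
\]
Both terms are minimized by $y=z$. The first term is still minimized by $z$ if $p$ is slightly increased or decreased, so it has no other minimizer.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

\subsection{Length of the Messages}

\begin{theorem}\label{thm:upper}
In iteration $t$, a message on the edge $e$ has length at most
\[
\min\Bigl\{u_e,\ n2^\beta\binom{t+\beta}{\beta}\Bigr\}.
\]
\end{theorem}

\begin{proof}
The bound $u_e$ holds because the supply curve is monotone and integer-valued. By~\eqref{eq:rec} and induction, every jump of $S^t_{vw}$ is located at the cost of a walk with $t$ arcs that ends in $w$. This cost is determined by the net number of traversals of each edge. These numbers form a unit flow from the first node of the walk to $w$. They are therefore determined by the first node and by their values on the $\beta$ edges outside a fixed spanning forest. These values form an integer vector of $1$-norm at most $t$, and there are at most $2^\beta\binom{t+\beta}\beta$ such vectors.
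\end{proof}

Together with~\eqref{eq:bcmr}, this gives the following bound.

\begin{corollary}\label{cor:upper}
There is a constant $C$ such that, for every $\eps\in(0,1)$, we have $\Lambda\le n\,(Cn^2m\phi/\eps)^\beta$ with probability at least $1-\eps$.
\end{corollary}

\begin{remark}\label{rem:round}
If only the optimal flow is wanted, then long messages can be avoided by rounding, as in the approximation scheme of~\cite{GSW}. Round all costs down to multiples of $1/D$, where $D=\lceil4nm\phi/\eps\rceil$. By~\eqref{eq:bcmr}, we have $\Delta>2n/D$ with probability at least $1-\eps$. In this case, every residual cycle still costs more than $n/D$ after rounding. So the optimum is unchanged, and by~\eqref{eq:gsw} BP finds it within $nD$ iterations. Until then, all slopes are multiples of $1/D$ in $[-nD,nD]$, and the messages have length at most $2nD^2+1$.
\end{remark}

\subsection{Complexity of the Estimates}

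\begin{theorem}\label{thm:oracle}
Given a network with rational costs and a number $t$ in unary, an estimate for every edge in iteration $t$ can be computed in polynomial time with a $\#\mathsf P$ oracle.
\end{theorem}

\begin{proof}
Let $D$ be a common denominator of the costs. Up to iteration $t$, all jumps are at multiples of $1/D$ in $[-t,t]$, so binary search over prices takes polynomially many steps.

The expression in the bracket of~\eqref{eq:rec} is monotone in $p$. For each arc and each iteration $s$, two thresholds therefore tell us for which prices it is below, within, or above the range of the arc. Suppose that all thresholds for the iterations before $s$ are known. Expand the expression recursively, and stop at each term that is clipped or belongs to iteration $1$. This writes its value at $p$ as a sum, over walks with at most $s$ arcs, of integers that are computable in polynomial time. Such a sum is a difference of two $\#\mathsf P$ functions. Hence binary search yields the thresholds for iteration $s$.

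In the end, we can evaluate all supply curves of iteration $t$. The domain of a message is the interval between the extreme values of its supply curve. For integers $z$ and $z+1$ in this domain, $\mu^t_{vw}(z+1)-\mu^t_{vw}(z)$ is the least $p$ with $S^t_{vw}(p)\ge z+1$. So we can compute the increments of the belief. The belief is convex with integer breakpoints, and one more binary search finds a minimizer.
\end{proof}

\section{Lower Bounds}

\subsection{Networks with Zero Budgets}

If all budgets are zero, then the backward arcs can be ignored.

\begin{lemma}\label{lem:zero}
Suppose that all budgets are $0$ and all edge costs are positive. Then all estimates are $0$. For every edge $(v,w)\in E$ and all $t\ge2$,
\[
S^t_{vw}(p)=\min\Bigl\{u_{vw},\sum_{(x,v)\in E}S^{t-1}_{xv}(p-c_{vw})\Bigr\}.
\]
\end{lemma}

\begin{proof}
We claim that every edge $e=(v,w)$ satisfies $S^t_{vw}(p)=0$ for $p<c_e$ and $S^t_{wv}(p)=0$ for $p\ge-c_e$. This holds for $t=1$. If it holds for $t-1$, then all curves of iteration $t-1$ are non-positive at negative prices and non-negative at the other prices. By~\eqref{eq:rec}, the claim holds for $t$.

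For $p<c_e$, both sides of the asserted formula vanish. For $p\ge c_e$, the backward arcs contribute $0$ to~\eqref{eq:rec}, and the formula follows. Finally, Lemma~\ref{lem:est} with $I=(0,c_e)$ shows that the estimate is $0$.
\end{proof}

\subsection{Average-Case Analysis}

The bound $u_e$ of Theorem~\ref{thm:upper} is attained with only $O(\log u_e)$ nodes.

\begin{theorem}\label{thm:average}
For every $k\ge1$, there is a network with $7k+5$ nodes, maximum degree at most four, and capacities at most $2^k$, such that $\Lambda=2^k$ with probability one. This holds for every choice of densities.
\end{theorem}

\begin{proof}
Take nodes $v_0,\dots,v_k$, and connect $v_{i-1}$ to $v_i$ by two directed paths of two edges each. Add a directed path of $2k+2$ edges from a new node $a$ to $v_0$, a directed path of $2k+2$ edges from $v_k$ to a new node $a'$, and the edge $(a',a)$. Let $e$ be the edge that enters $v_0$, and let $e'$ be the edge that leaves $v_k$. The edge $e$ has capacity $1$, and all other edges have capacity $2^k$. Set $b_a=1$ and $b_{a'}=-1$. All other budgets are $0$. The network is feasible, and every feasible flow has value $1$ on $e$.

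The message $\mu^t_{vw}$ depends only on the budgets within distance $t-2$ of $v$. For $t\le2k+2$, the messages on $e$ and $e'$ are therefore the same as with zero budgets. By Lemma~\ref{lem:zero}, the estimate for $e$ is $0$ in these iterations, so $\tau>2k+2$.

Now consider zero budgets. The curve of $e$ in iteration $1$ is a unit step at $c_e$. By Lemma~\ref{lem:zero} and induction on $i$, the curves of the edges entering $v_i$ in iteration $2i+1$ add up to the following function of $p$: the number of the $2^i$ paths from $e$ to $v_i$ that cost at most $p$. No capacity is exceeded. The curve of $e'$ in iteration $2k+2$ thus jumps at the costs of the $2^k$ paths from $e$ to $e'$. These costs are distinct with probability one. The inequality $\Lambda\le2^k$ follows from Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Smoothed Analysis}

For larger $\phi$, the adversary can keep BP running for $\Omega(\phi)$ iterations by means of a short cycle whose cost is almost zero, as in the lower bounds of~\cite{BCMR}. We use this time to let walks wind around many cycles.

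\begin{theorem}\label{thm:smoothed}
Let $\phi\ge20$, and let $H$ be a bipartite graph with $k\ge1$ edges and $\nu$ nodes, none of them isolated. There are a network and densities bounded by $\phi$ such that, with probability one,
\[
\Lambda\ge\binom{\lfloor\phi/20\rfloor+k}{k}\ge\Bigl(\frac{\phi}{20k}\Bigr)^k.
\]
The graph of the network depends only on $H$. It has $n=\nu+6$ nodes, $m=n+k$ edges, and cycle rank $k+2$. The capacities have $O(\phi\log m)$ bits.
\end{theorem}

\begin{proof}
Let $s=\lfloor\phi/10\rfloor$ and $W=(k+1)^s$. The network has two components.

The first component has edges $e_1=(a_1,a_2)$, $e_2=(a_2,a_3)$, and $e_3=(a_1,a_3)$ of capacity $1$. The budgets of $a_1,a_2,a_3$ are $1,0,-1$. The costs of $e_1$ and $e_2$ are uniform on $[\frac12-\frac1\phi,\frac12]$, and the cost of $e_3$ is uniform on $[1-\frac1\phi,1]$. Then $\delta=c_{e_1}+c_{e_2}-c_{e_3}$ satisfies $|\delta|\le2/\phi$. In iteration $3s+1$, the computation tree of $e_i$ is a path that winds $s$ times around the triangle on either side of the root. So the belief is linear on $[0,1]$ with slope
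\[
c_{e_i}\pm2s\delta\ge\tfrac12-\tfrac1{20}-\tfrac25>0 .
\]
All three estimates are $0$, which is infeasible. Hence $\tau>3s+1$.

For the second component, let $P$ and $Q$ be the sides of $H$, and direct the edges of $H$ from $P$ to $Q$. Add a node $h$ with edges to all nodes of $P$ and from all nodes of $Q$. All these edges have capacity $W$ and costs uniform on $[\frac34,1]$. The $i$-th edge of $H$ lies on one directed triangle through $h$, whose cost we call $x_i$. Add one more directed triangle through $h$, with two new nodes, capacities $1$, and costs uniform on $[0,\frac14]$. Let $x_0$ be its cost. Thus $x_0\le\frac34$ and $\frac94\le x_i\le3$ for $i\ge1$. All budgets in this component are $0$.

For $j\ge1$, let $F_j=\sum_{(v,h)\in E}S^{3j}_{vh}$. Let $F_0(p)$ be $0$ for $p<0$ and $\infty$ otherwise. By Lemma~\ref{lem:zero}, every edge $(h,w)$ satisfies $S^{3j+1}_{hw}(p)=\min\{u_{hw},F_j(p-c_{hw})\}$ for $j\ge0$. Two more applications of the lemma give
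\[
F_j(p)=\min\{1,F_{j-1}(p-x_0)\}+\sum_{v\in Q}\min\Bigl\{W,\sum_{i\text{ ends in }v}F_{j-1}(p-x_i)\Bigr\}.
\]
Since $x_0$ is the smallest triangle cost, induction shows that $F_j(p)\ge1$ if and only if $p\ge jx_0$.

We claim that, for $j\le s$ and $p<9j/4$, the value $F_j(p)$ is the number of sequences $(i_1,\dots,i_r)$ over $\{1,\dots,k\}$ with $0\le r<j$ and
\begin{equation}\label{eq:seq}
(j-r)x_0+x_{i_1}+\dots+x_{i_r}\le p .
\end{equation}
This is true for $j=0$. For $j\ge1$, the first term of the recursion counts the empty sequence. Since $p-x_i<9(j-1)/4$, the term $F_{j-1}(p-x_i)$ counts the sequences that end in $i$. There are at most $W$ sequences in total, so the minima with $W$ have no effect. This proves the claim.

For $j=s$ and $r\le s/2$, the left-hand side of~\eqref{eq:seq} is at most $15s/8<9s/4$, so $F_s$ jumps there. With probability one, different multisets $\{i_1,\dots,i_r\}$ give different values. There are $\binom{\lfloor s/2\rfloor+k}k$ such multisets, and $\lfloor s/2\rfloor=\lfloor\phi/20\rfloor$. Since $F_s(p)\le W$ for $p<9s/4$, all these jumps appear in $S^{3s+1}_{hw}$ for $w\in P$.
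\end{proof}

As $\nu\le2k$, we have $k\ge(m-6)/3$. For $\phi\ge m^2$, Theorem~\ref{thm:smoothed} therefore gives $\Lambda=\phi^{\Omega(m)}$, while Corollary~\ref{cor:upper} gives $\Lambda=\phi^{O(m)}$ with probability $0.99$.

\section{Other Implementations of Belief Propagation}

We now show that every way of computing the estimates is expensive. Recall that computing the permanent $\per A$ of a matrix of zeros and ones is $\#\mathsf P$-complete~\cite{Valiant}. Adding an identity block does not change the permanent, so we may assume that the dimension is large.

\begin{theorem}\label{thm:main}
There are a constant $d_0$ and a deterministic polynomial-time algorithm with the following property. The input is a matrix $A\in\{0,1\}^{d\times d}$ with $d\ge d_0$, and integers $K\ge0$ and $1\le M\le d^{2d}$. The output is a network $G$ without costs, an edge $e$ of capacity $M$, and a number $t\le d^{O(1)}$. If the costs are independent and uniform on $[0,1]$, then with probability at least $1-2^{-d}$ the unique estimate for $e$ in iteration $t$ is
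\[
\bigl[\,2^{d-1}\per A-K\,\bigr]_0^M .
\]
\end{theorem}

For $K=0$ and $M=d^{2d}$, the estimate is $2^{d-1}\per A$. For $M=1$, we obtain the following corollary. In it, an algorithm may query the binary digits of the costs, and $t$ is given in unary.

\begin{corollary}\label{cor:hard}
Suppose that a randomized polynomial-time algorithm computes the estimate for a given edge of capacity one in a given iteration $t$. Suppose that, on every input of size $N$, it succeeds with probability at least $\frac12+N^{-O(1)}$ over its coins and the uniformly random costs. Then $\mathsf P^{\#\mathsf P}=\mathsf{BPP}$.
\end{corollary}

\begin{proof}
Take $M=1$ and $K=2^{d-1}k$. Except with probability $2^{-d}$, the estimate is $1$ if $\per A>k$ and $0$ otherwise. Run the algorithm polynomially often with fresh costs, whose digits are drawn on demand, and take the majority. Binary search over $k$ then yields $\per A$ with high probability.
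\end{proof}

The proof of Theorem~\ref{thm:main} has three steps. First, we simulate budgets that change in every iteration. Second, we use them to make the two supply curves of an edge count two families of walks. The costs in both families are symmetric about zero, and in the first family exactly $2^d\per A$ walks have costs that cancel identically. Third, we show that the second family has many tiny positive costs. The two curves then balance just above zero, where the first count does not depend on the random costs.

\subsection{Time-Dependent Budgets}

Let $H$ be a connected directed graph with integer capacities, whose underlying graph is simple. We allow nodes of degree one and costs of either sign. A \emph{schedule} of length $T\ge3$ consists of integers $b_v(s)$ for all nodes $v$ and all $2\le s\le T$. The \emph{scheduled curves} $\tilde S^s_{vw}$ are defined by the formulas of Lemma~\ref{lem:rec}, with $b_v(s)$ in place of $b_v$ in iteration $s$. This is a formal recursion, and no feasibility is required. Let
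\begin{equation}\label{eq:par}
\lambda=12Td\qquad\text{and}\qquad R=144T^2d+1 .
\end{equation}
Then $R$ is odd, $R/4>3T\lambda$, and $\lambda^2<dR$.

We extend $H$ to a signed network $H^+$ with one further node $o$ and the following paths. For every node $v$ of $H$ and every $s\in\{2,\dots,T\}$, add a path $o=v_T,v_{T-1},\dots,v_0=v$ with new inner nodes. Each arc $v_iv_{i-1}$ has the range
\[
\bigl[\min\{0,b_v(s)\},\ \max\{0,b_v(s)\}\bigr].
\]
All budgets of $H^+$ are $0$, so the zero flow is feasible.

Every arc of $H^+$ gets a \emph{target cost} $\bar c$. The arcs of $H$ have target $0$. For the path of $(v,s)$, let $\sigma=1$ if $b_v(s)\ge0$ and $\sigma=-1$ otherwise. Its targets are defined by
\[
\sum_{i=1}^j\bar c_{v_iv_{i-1}}=
\begin{cases}-\sigma R/4&\text{if }j=s-1,\\ \phantom{-}\sigma R/4&\text{for all other }j\in\{1,\dots,T\}.\end{cases}
\]
All targets have absolute value at most $R/2$.

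\begin{lemma}\label{lem:control}
Suppose that every cost of $H^+$ is within $\lambda$ of its target. Then the supply curves of $H^+$ satisfy $S^T_{vw}(p)=\tilde S^T_{vw}(p)$ for all arcs $vw$ of $H$ and all $|p|\le T\lambda$.
\end{lemma}

\begin{proof}
Consider the path of $(v,s)$ and an iteration $j<T$. By Lemma~\ref{lem:rec}, the curve $S^j_{v_1v}$ steps from the lower to the upper end of its range at the price $\sum_{i\le j}c_{v_iv_{i-1}}$. This price has the sign of its target, and its absolute value is at least $R/4-T\lambda>2T\lambda$. For $|p|\le2T\lambda$, we thus have $S^j_{v_1v}(p)=b_v(s)$ if $j=s-1$, and $S^j_{v_1v}(p)=0$ otherwise. At these prices, all paths at $v$ together contribute exactly $b_v(s)$ to the sum in~\eqref{eq:rec} for iteration $s$.

Each application of~\eqref{eq:rec} to an arc of $H$ shifts the price by at most $\lambda$. Induction on $s$ now shows that $S^s_{vw}(p)=\tilde S^s_{vw}(p)$ for $|p|\le(2T-s)\lambda$.
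\end{proof}

Next we turn $H^+$ into an ordinary network $G$. Replace each edge $(v,w)$ by a path of $R$ edges with inner budgets $0$. Each arc of this path in the direction from $v$ to $w$ has the range $[l_{vw},u_{vw}]$. Choose an odd $\kappa\in[-R,R]$ with $|\kappa/2-\bar c_{vw}|\le1/2$. Direct $(R+\kappa)/2$ of the edges towards $w$ and the others towards $v$. For the edges of $H$, take $\kappa=1$ and direct the middle edge towards $w$.

If $z$ is the flow from $v$ to $w$, use the variable $z-l_{vw}$ on the edges directed towards $w$, and the variable $u_{vw}-z$ on the others. All lower bounds become $0$, and the constants are absorbed into integer budgets. This substitution preserves feasibility. It changes the messages only by the same substitution and by additive constants.

Costs on $G$ \emph{induce} costs on $H^+$. The induced cost $c_{vw}$ is the total cost of the edges directed towards $w$ minus the total cost of the other edges of the path.

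\begin{lemma}\label{lem:subdivide}
Let $t=R(T-1)+(R+1)/2$, and let $(v,w)$ be an edge of $H$. In iteration $t$, the belief of the middle edge of its path in $G$ equals, up to an additive constant, the belief $B^T_{vw}$ in $H^+$ with the induced costs.

If the costs of $G$ are independent and uniform on $[0,1]$, then the induced costs of different edges are independent. Each is within $\lambda$ of its target with probability at least $1-2e^{-d}$.
\end{lemma}

\begin{proof}
We work with the variables before the substitution, which is the identity on the middle edge. For an arc $vw$ of $H^+$, let $c_{>i}$ be the total cost of the arcs after the $i$-th arc of its path. In iteration $R(s-1)+i$, the message along the $i$-th arc is $\mu^s_{vw}(z)-c_{>i}z$. This follows from~\eqref{eq:bp} by induction on the iteration. Indeed, an inner node only adds the cost of the next arc, and the first arcs in iteration $Rs+1$ use the messages along the last arcs in iteration $Rs$. Taking $s=T$ and $i=(R+1)/2$ in both directions proves the first statement.

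Different induced costs depend on disjoint sets of edges. Each has expectation $\kappa/2$. By Hoeffding's inequality, it deviates from $\kappa/2$ by more than $\lambda-\frac12$ with probability at most $2\exp(-2(\lambda-\frac12)^2/R)\le2e^{-d}$.
\end{proof}

\subsection{Counting Walks}

We now choose $H$ and the schedule. Let $r$ be the odd number in $\{d^3,d^3+1\}$, and let
\[
T=3r+4,\qquad W=2^r,\qquad \rho=(r-1)/2-2d .
\]
For large $d$, we have $\rho\ge0$ and $W\ge\max\{M,(4d)^d\}$.

The graph $H$ contains the edges $(h,a)$, $(a,a')$, $(a',h')$, $(g',g)$, and $(g,h')$. We call $h$ and $h'$ \emph{hubs}. In addition, there are $d+1$ directed triangles through $h$, with costs $x_0,\dots,x_d$, and $r$ directed triangles through $h'$, with costs $y_1,\dots,y_r$. Each triangle has two nodes of its own. The edge $(a,a')$ has capacity $M$, and all other edges have capacity $W$.

A \emph{move} $+j$ traverses triangle $j$ of a hub in its direction, and the move $-j$ traverses it in the opposite direction. A \emph{program} is a sequence of sets of moves. The program of $h'$ is $\{\pm1\},\dots,\{\pm r\}$. The program of $h$ consists of the following $2\rho+4d=r-1$ sets:
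\begin{enumerate}
\item $\rho$ times the set $\{+0\}$;
\item for $i=1,\dots,d$, the set $\{\pm j\mid A_{ij}=1\}$ followed by $\{+0\}$;
\item for $j=1,\dots,d$, the set $\{\pm j\}$ followed by $\{-0\}$;
\item $\rho$ times the set $\{-0\}$.
\end{enumerate}
Here $+0$ and $-0$ are the two directions of triangle $0$. Their costs cancel in total. They pad the program, and they ensure that no set contains the reverse of a move in the preceding set.

Let $X$ and $Y$ be the multisets of total costs that arise by choosing one move from each set in the program of $h$ and $h'$, respectively. That is,
\[
X=\Bigl\{\sum_{i=1}^d\pm x_{\pi(i)}+\sum_{j=1}^d\pm x_j\Bigr\},
\qquad
Y=\Bigl\{\sum_{i=1}^r\pm y_i\Bigr\},
\]
where all signs are chosen freely and $\pi$ ranges over all maps from $\{1,\dots,d\}$ to itself with $A_{i\pi(i)}=1$ for all $i$. Both multisets are symmetric about $0$. Their sizes are $|Y|=2^r$ and $|X|=4^d\prod_i\sum_jA_{ij}\le(4d)^d$. For a multiset $Z$, let $Z(q)$ denote the number of its elements that are at most $q$.

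\begin{lemma}\label{lem:walks}
A schedule can be computed from $A$, $K$, and $M$ in polynomial time such that the following holds for all costs on $H$ and all real $q$. With $\theta=c_{g'g}+c_{gh'}+c_{h'a'}$,
\begin{align*}
\tilde S^T_{aa'}(\theta+q)&=\bigl[X(q)-|X|/2-K\bigr]_0^M,\\
\tilde S^T_{a'a}(\theta+q-c_{aa'})&=\bigl[Y(q)-|Y|/2\bigr]_0^M-M .
\end{align*}
\end{lemma}

\begin{proof}
Let $W_{vw}=u_{vw}-l_{vw}\in\{M,W\}$ and $N^s_{vw}=\tilde S^s_{vw}-l_{vw}$. We specify the schedule through the \emph{tolls} $\gamma_v(s)=-b_v(s)-\sum_{x\in\Gamma(v)}l_{xv}$, which can be arbitrary integers. The function $N^1_{vw}$ steps from $0$ to $W_{vw}$ at $c_{vw}$. Since $l_{wv}=-u_{vw}$, the recursion becomes
\begin{equation}\label{eq:toll}
N^s_{vw}(p)=\Bigl[W_{vw}-\gamma_v(s)+\sum_{x\in\Gamma(v)\setminus w}N^{s-1}_{xv}(p-c_{vw})\Bigr]_0^{W_{vw}} .
\end{equation}
We say that $vw$ \emph{carries} the multiset $Z$ in iteration $s$ if $N^s_{vw}(p)=Z(p)$ for all $p$. Equation~\eqref{eq:toll} gives two rules.
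\begin{itemize}
\item If $v$ has toll $W|\Gamma(v)|$, then all arcs leaving $v$ carry the empty set. We call $v$ \emph{closed}.
\item Suppose that $v$ has toll $W_{vw}$, and that in the previous iteration the arcs $xv$ with $x\ne w$ carry multisets of total size at most $W_{vw}$. Then $vw$ carries their union, shifted by $c_{vw}$.
\end{itemize}
We call a node \emph{open} if we give it toll $W$. Every node is closed in every iteration, with the following exceptions.
\begin{enumerate}
\item[(a)] The node $g$ has toll $2W-1$ in iteration $2$, the node $a'$ has toll $M$ in iteration $4$, and $a$ is open in iteration $5$.
\item[(b)] The hub $h'$ is open in iterations $3,6,\dots,3r+3$. The hub $h$ is open in iterations $6,9,\dots,3r+3$.
\item[(c)] Suppose that a hub is open for the $i$-th time in iteration $s<3r+3$. For each move in the $i$-th set of its program, the first node that the move visits after the hub is open in iteration $s+1$, and the second is open in iteration $s+2$.
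\item[(d)] In iteration $T$, the node $a$ has toll $M+|X|/2+K$, and $a'$ has toll $M+|Y|/2$.
\end{enumerate}

Let $\theta_0=c_{g'g}+c_{gh'}$. By~\eqref{eq:toll}, the arc $gh'$ carries $\{\theta_0\}$ in iteration $2$. By the second rule, the arc $h'a'$ carries $\{\theta\}$ in iteration $3$, the arc $a'a$ carries $\{\theta-c_{aa'}\}$ in iteration $4$, and the arc $ah$ carries $\{\theta_1\}$ in iteration $5$, where $\theta_1=\theta-c_{aa'}-c_{ha}$. So when a hub is open for the first time, it receives a single element. Its other neighbors were closed in the preceding iteration.

Suppose that a hub is open in iteration $s<3r+3$ and receives the multiset $Z$ in total. Consider a move of the current set. No element of $Z$ has arrived along the reverse of the first arc of this move, because the preceding set does not contain the reverse move. Hence all of $Z$ is passed along the three arcs of the move, and it returns shifted by the cost of the move. All other arcs into the hub carry the empty set in iteration $s+2$, because their tails are closed. No multiset has more than $\max\{2^r,(4d)^d\}=W$ elements, so the second rule applies throughout.

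By induction, in iteration $T-1=3r+3$ the arc $ha$ carries $\theta_1+X+c_{ha}=\theta-c_{aa'}+X$, and the arc $h'a'$ carries $\theta_0+Y+c_{h'a'}=\theta+Y$. One more application of~\eqref{eq:toll} with the tolls in~(d) proves the lemma, since $l_{aa'}=0$ and $l_{a'a}=-M$.
\end{proof}

\subsection{Small Signed Sums}

From now on, $G$ is the network built from this graph $H$ and this schedule. Its costs are independent and uniform on $[0,1]$, and $H^+$ has the induced costs. The variables $x_j$ and $y_i$ are then independent, and each is a signed sum of $3R$ independent uniform variables. Let $\eta=d^{-2d}$. We show that the interval $(0,\eta)$ is likely to contain no element of $X$ and many elements of $Y$.

\begin{lemma}\label{lem:X}
With probability at least $1-2(4/d)^d$, we have $X(q)=|X|/2+2^{d-1}\per A$ for all $q\in(0,\eta)$.
\end{lemma}

\begin{proof}
Each element of $X$ is a linear form in $x_1,\dots,x_d$ with integer coefficients. If $\pi$ misses some $j$, then $x_j$ has coefficient $\pm1$. If $\pi$ is a permutation, then exactly $2^d$ choices of signs make all coefficients vanish. So exactly $2^d\per A$ of the forms are identically zero.

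Every other form has density at most $1$, and it lies in $(-\eta,\eta)$ with probability at most $2\eta$. The probability that this happens for some form is at most $2\eta(4d)^d=2(4/d)^d$. If it does not happen, then by symmetry
\[
X(q)=\tfrac12\bigl(|X|-2^d\per A\bigr)+2^d\per A\qquad\text{for all }q\in(0,\eta).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:Y}
The probability that $|y_i|\le3\lambda$ for all $i$, but fewer than $d^{2d}$ elements of $Y$ lie in $(0,\eta)$, is $e^{-\Omega(d^2)}$.
\end{lemma}

\begin{proof}
The Fej\'er kernel $J(\xi)=(1-\cos\eta\xi)/(\pi\eta\xi^2)$ is a probability density with
\[
\int J(\xi)\cos(\xi y)\,\mathrm d\xi=\max\{0,1-|y|/\eta\}.
\]
It satisfies $J(\xi)\ge\eta/7$ for $|\xi|\le1$. Let $\alpha$ be the fraction of the elements of $Y$ that lie in $(-\eta,\eta)$. Averaging the identity over $y\in Y$ gives
\[
\alpha\ge\int J(\xi)\prod_{i=1}^r\cos(\xi y_i)\,\mathrm d\xi .
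\]
Let $\xi_0=1/(3\lambda)$, and suppose that $|y_i|\le3\lambda$ for all $i$. For $|\xi|\le\xi_0$, the product is positive. For $|\xi|\le\xi_0/\sqrt r$, it is at least $(1-\frac1{2r})^r\ge\frac12$. Hence $\alpha\ge\alpha_0-Z$, where
\[
\alpha_0=\frac{\eta}{21\lambda\sqrt r}=e^{-O(d\log d)}
\qquad\text{and}\qquad
Z=\int_{|\xi|>\xi_0}J(\xi)\prod_{i=1}^r|\cos(\xi y_i)|\,\mathrm d\xi .
\]

We bound the unconditional expectation of $Z$. For $|\xi|>\xi_0$, we have $|\sin\xi|/|\xi|\le\sin(\xi_0)/\xi_0\le e^{-\xi_0^2/6}$. By the formula for the characteristic function of the uniform distribution, and since $\lambda^2<dR$,
\[
|\EE\cos(2\xi y_i)|\le\Bigl|\frac{\sin\xi}\xi\Bigr|^{3R}\le e^{-R/(18\lambda^2)}\le e^{-1/(18d)}.
\]
Therefore
\[
\bigl(\EE|\cos(\xi y_i)|\bigr)^2\le\EE\cos^2(\xi y_i)\le\tfrac12\bigl(1+e^{-1/(18d)}\bigr)\le e^{-1/(40d)} .
\]
By independence, $\EE Z\le e^{-r/(80d)}\le e^{-d^2/80}$. Markov's inequality yields $\PP(Z>\alpha_0/2)=e^{-\Omega(d^2)}$.

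The multiset $Y$ is symmetric, and with probability one it does not contain $0$. If $Z\le\alpha_0/2$ and $|y_i|\le3\lambda$ for all $i$, then $(0,\eta)$ thus contains $2^{r-1}\alpha\ge2^{r-2}\alpha_0$ elements of $Y$. As $r\ge d^3$, this exceeds $d^{2d}$ for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $e$ be the middle edge of the path that replaces $(a,a')$ in $G$, and let $t$ be as in Lemma~\ref{lem:subdivide}. We have $T=O(d^3)$ and $R=O(d^7)$, and $H^+$ has $O(d^9)$ edges. All capacities and budgets have polynomially many bits. So $G$, $e$, and $t$ can be computed in polynomial time.

Consider the following three events.
\begin{enumerate}
\item[(i)] Every cost of $H^+$ is within $\lambda$ of its target.
\item[(ii)] $X(q)=|X|/2+2^{d-1}\per A$ for all $q\in(0,\eta)$.
\item[(iii)] The elements of $Y$ are distinct and non-zero, and at least $M$ of them lie in $(0,\eta)$.
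\end{enumerate}
Event (i) implies $|y_i|\le3\lambda$ for all $i$. By Lemmas~\ref{lem:subdivide}, \ref{lem:X}, and~\ref{lem:Y}, the probability that one of the events fails is at most
\[
O(d^9)\,e^{-d}+2(4/d)^d+e^{-\Omega(d^2)},
\]
which is at most $2^{-d}$ for large $d$.

Assume that all three events occur, and let $z=[2^{d-1}\per A-K]_0^M$. For $q\in(0,\eta)$, the two prices in Lemma~\ref{lem:walks} have absolute value at most $4\lambda+1\le T\lambda$. By Lemma~\ref{lem:control}, both formulas of Lemma~\ref{lem:walks} then hold for the supply curves of $H^+$.

By (ii), the curve $S^T_{aa'}$ has the constant value $z$ on $I=(\theta,\theta+\eta)$. By (iii), the difference $Y(q)-|Y|/2$ takes each of the values $0,\dots,M$ as $q$ runs through $(0,\eta)$. In particular, it takes the value $M-z$. Hence $S^T_{a'a}(p-c_{aa'})=-z$ for some $p\in I$. By Lemma~\ref{lem:est}, $z$ is the unique minimizer of $B^T_{aa'}$. By Lemma~\ref{lem:subdivide}, it is the unique estimate for $e$ in iteration $t$.
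\end{proof}

\begin{remark}
The result does not rely on infinite precision. The events (i)--(iii) are determined by the signs of $2^{d^{O(1)}}$ non-constant affine functions of the costs of $G$. The coefficients of the costs in these functions are polynomially bounded integers. Each function lies in $[-\eps,\eps]$ with probability at most $2\eps$. If we truncate the costs to a sufficiently large polynomial number of bits, then no sign changes, except with probability $2^{-d}$. Theorem~\ref{thm:main} thus also holds, with failure probability $2^{1-d}$, for uniformly random costs with polynomially many bits. With logarithmically many bits, all messages have polynomial length for polynomially many iterations, as in Remark~\ref{rem:round}.
\end{remark}

\end{document}
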